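\documentclass[a4paper]{article}
\usepackage[british]{babel}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\head}{head}
\DeclareMathOperator{\tail}{tail}

\title{Scheduling arc shutdown jobs with bounded capacities: a tight bound on the time horizon and approximation results}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Some arcs of a network with integer capacities need maintenance, and each of them has to be closed for one time period. Suppose that a flow of value $D$ survives any one of these closures. If all capacities are 1, it is known that $D+1$ periods suffice to do all the work while a flow of $D$ is kept in every period. We prove that $O(U^3D\log D)$ periods suffice, whatever the size of the network, if the arcs to be maintained have capacity at most $U$. Such a schedule can be found in polynomial time. We also show that $\Omega(D\log D)$ periods can be necessary with capacities 1 and 2, so the worst case is $\Theta(D\log D)$ for every fixed $U\geqslant2$. The same method approximates the minimum loss of flow within a factor $O(U^2\log F)$, where $F$ is the maximum flow value, provided that each maintained arc lies in a minimum cut and there are at least $F$ periods. Finally, for two periods and capacities between $p$ and $q>p$, the best ratio to which the total flow can be approximated in polynomial time is exactly $\max\{1/2,\,p/q\}$, unless $\mathrm{P}=\mathrm{NP}$.
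\end{abstract}

\section*{Introduction}

Transport networks and supply chains are usually built with some spare capacity, so that a single link can be taken out of service without harm. Over a planning horizon, however, many links need maintenance, and there may be no time to treat them one after another. It then matters which outages can share a period. As an example, take a network with an arc $(s,v)$, arcs $(v,v_1)$, $(v,v_2)$, $(w_1,t)$ and $(w_2,t)$, all of capacity 2, and the four arcs $(v_i,w_j)$, each of capacity 1. The maximum flow from $s$ to $t$ is 2. Suppose that the two arcs leaving $v$ and the two arcs entering $t$ need maintenance. Closing one of them costs nothing, but closing any two of them loses flow, so four periods are required to avoid a loss. Had each of these arcs been a pair of parallel unit arcs, two periods would have been enough. This paper is about how large the effect of unequal capacities can be.

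We use the model of Boland, Kalinowski, Kapoor and Kaur~\cite{BKKK}. An instance consists of a network $N=(V,A,s,t,u)$ with positive integer capacities, possibly with parallel arcs, and a nonempty set $J\subseteq A$ of \emph{jobs}. For $B\subseteq A$ we write $F(B)$ for the maximum value of an $s$-$t$ flow that avoids $B$. We put $F=F(\varnothing)$ and assume $F\geqslant1$. A \emph{schedule} with time horizon $T$ is a partition $J=J_1\cup\dots\cup J_T$, where $J_i$ is the set of arcs closed in period $i$ and may be empty. The \emph{throughput} of period $i$ is $F(J_i)$, and the \emph{total flow} is the sum of the throughputs. Maximizing the total flow is the same as minimizing the \emph{loss}, and we write
\[
L(T)=\min_{J_1\cup\dots\cup J_T=J}\ \sum_{i=1}^T\bigl(F-F(J_i)\bigr),\qquad L^*=\min_{T\geqslant1}L(T).
\]
Closing all jobs together shows that $L(T)\leqslant F$. Throughout, $U$ denotes the largest capacity of an arc in $J$. It places no restriction on the other arcs.

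Scheduling arc outages for maximum total flow was introduced, with general processing times, as a model of a coal export chain~\cite{BKWZ}. For unit processing times, it is shown in~\cite{BKKK} that closing all jobs together has approximation ratio $(T-1)/T$. The same paper proves that the problem is strongly NP-hard for \emph{balanced} networks, in which the capacities into and out of each node other than $s$ and $t$ agree, and that it is polynomial if all capacities are equal. A limit on the number of jobs per period is added in~\cite{BKK}, and Abed et al.~\cite{Abed} study jobs with time windows under a connectivity objective.

The unit capacity result of~\cite{BKKK} implies that $D+1$ periods suffice to keep throughput $D$ whenever each single job permits it. For $D=F$ this was proved, in the language of fault tolerance, by Ahi, Choudhary, Pande, Pushpraj and Saggi~\cite[Theorem~4.1]{Ahi}. They deduce that a unit capacity network has $2F+1$ flows among which there is a maximum flow for every single arc failure. These are the closest results to our main bound. Both proofs split one aggregated flow into integral flows. If a job arc has capacity 2, this controls the average flow on the arc but need not empty it in any period. For two periods the closest work is that of Bang-Jensen and Bessy~\cite{BB}, who proved that it is NP-complete to decide whether a network with capacities 1 and 2 has two arc-disjoint flows of value 2.

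Our main result determines the worst case time horizon for bounded capacities, up to a factor depending only on $U$. If every single job leaves a flow of $D$, then in any network $7U^3D\ln(eD)$ periods suffice to keep throughput $D$ (Proposition~\ref{prop:upper}). With capacities 1 and 2, more than $\frac D4\log_2\frac D2$ periods can be necessary (Proposition~\ref{prop:lower}). As consequences we find the horizon beyond which the optimal loss stops improving, and the size of fault tolerant flow families. Both are $\Theta(F\log F)$ in the worst case for fixed $U\geqslant2$. For unbounded capacities our bounds on the horizon do not match.

We then turn to approximation. For long horizons the ratio $(T-1)/T$ says nothing about how the loss compares with the optimal loss. We give a $U^2\ln(eF)$-approximation for the loss when $T\geqslant F$ and every job lies in a minimum cut, as is the case in acyclic balanced networks (Proposition~\ref{prop:loss}). For $T=2$ we find the exact approximation threshold of the total flow for every range of capacities, assuming $\mathrm{P}\neq\mathrm{NP}$ (Proposition~\ref{prop:two}).

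Section~\ref{sec:acyclic} proves an extremal lemma on acyclic balanced networks, which underlies both of our algorithms, and gives the lower bound. Section~\ref{sec:general} contains the upper bound for general networks. The loss is approximated in Section~\ref{sec:loss}, two periods are treated in Section~\ref{sec:two}, and Section~\ref{sec:future} lists the questions that we leave open.

\section{Acyclic balanced networks}\label{sec:acyclic}

Unless other end nodes are named, a flow is an $s$-$t$ flow. It is \emph{acyclic} if the arcs with positive flow contain no directed cycle. An integral acyclic flow $x$ of value $W\geqslant1$ is a sum of $W$ unit flows along $s$-$t$ paths. We identify $x$ with the acyclic balanced network that has capacities $x$. Arcs of capacity zero are always omitted.

If an arc carries $k$ units of $x$, then we can empty it by subtracting a flow of value $k$. We want one such subtraction to empty many arcs. In a network $M$, say that the arc $a$ is \emph{$k$-linked} to the arc $b$ if $M$ has a flow of value $k$ from $\head(a)$ to $\tail(b)$. This includes the case that the two nodes coincide.

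\begin{lemma}\label{lem:order}
Let $P$ be a set of arcs of capacity $k$ in a network $M$ with integer capacities. Suppose that no arc of $P$ lies on a directed cycle, and that for each $a\in P$ there are flows of value $k$ from $s$ to $\tail(a)$ and from $\head(a)$ to $t$. Then being $k$-linked is a strict partial order on $P$. For every chain of this order, $M$ has an integral flow of value $k$ that saturates all arcs of the chain.
\end{lemma}
\begin{proof}
No arc of $P$ is $k$-linked to itself, since it would lie on a cycle. Let $a_1,\dots,a_r\in P$, with each arc $k$-linked to the next. Choose flows of value $k$ as follows: $h_0$ from $s$ to $\tail(a_1)$, $h_i$ from $\head(a_i)$ to $\tail(a_{i+1})$ for $0<i<r$, and $h_r$ from $\head(a_r)$ to $t$. We take each of them to be a sum of $k$ paths, possibly of length zero.

For $i<j$, every node of $h_i$ can reach $\tail(a_{i+1})$, and every node of $h_j$ can be reached from $\head(a_{i+1})$. A common node would put $a_{i+1}$ on a cycle, so the flows $h_0,\dots,h_r$ are node-disjoint. In particular none of them uses an arc $a_i$, whose ends belong to $h_{i-1}$ and $h_i$. Their sum, together with $k$ units on each $a_i$, is therefore a feasible flow. Its part between $a_1$ and $a_r$ proves transitivity.
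\end{proof}

By Dilworth's theorem~\cite{Dilworth}, the least number of chains that partition a finite partial order equals the largest size of an antichain. Such a partition can be computed by bipartite matching~\cite{Fulkerson}. So we need a bound on antichains that does not involve the size of the network. This is the key step. In spirit it is an acyclic counterpart of Mader's theorem~\cite{Mader} that an undirected graph has two nodes whose connectivity equals the smaller of their degrees.

\begin{lemma}\label{lem:antichain}
Let $x$ be an integral acyclic flow of value $W$, and let $Q$ be a nonempty set of arcs with $x_a=k\geqslant1$ for all $a\in Q$. If no arc of $Q$ is $k$-linked in $x$ to another one, then
\[
\lvert Q\rvert\leqslant W\ln(eW/k).
\]
\end{lemma}
\begin{proof}
Decompose $x$ into $W$ paths. Discarding the paths that miss $Q$ preserves the hypothesis and does not increase the bound, so we assume that every path meets $Q$. For $a,b\in Q$ let $c(a,b)$ be the number of paths on which $b$ is the next arc of $Q$ after $a$. Let $\alpha(a)$ and $\omega(a)$ be the numbers of paths on which $a$ is the first and the last arc of $Q$, respectively. Then
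\begin{equation}\label{eq:balance}
\alpha(a)+\sum_{b\in Q}c(b,a)=k=\omega(a)+\sum_{b\in Q}c(a,b),\qquad\sum_{a\in Q}\alpha(a)=\sum_{a\in Q}\omega(a)=W.
\end{equation}
Let $H$ be the acyclic network with node set $Q$ and capacities $c$. A flow from $a$ to $b$ in $H$ yields a flow of the same value from $\head(a)$ to $\tail(b)$ in $x$, by replacing the arcs of $H$ with the subpaths that they count. Hence, for distinct $a,b\in Q$, the max-flow min-cut theorem gives a set $E_{ab}$ of arcs of $H$ that meets every $a$-$b$ path and has capacity at most $k-1$. If $k=1$, then $H$ has no arcs and $\lvert Q\rvert=W$. From now on let $k\geqslant2$.

Give each arc $(v,w)$ of $H$ the weight $c(v,w)/(k-1)$, and give a path the product of the weights of its arcs. Let $g(a,b)$ be the total weight of all $a$-$b$ paths, so that $g(a,a)=1$. We claim that
\begin{equation}\label{eq:green}
g(a,b)\leqslant1\qquad\text{for all }a,b\in Q.
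\end{equation}
Fix a topological order of $H$. We may assume that $a$ comes before $b$, and we use induction on their distance in this order. Every $a$-$b$ path uses an arc of $E_{ab}$, so
\[
g(a,b)\leqslant\sum_{(v,w)\in E_{ab}}g(a,v)\,\frac{c(v,w)}{k-1}\,g(w,b).
\]
In a nonzero term, both pairs $(a,v)$ and $(w,b)$ are closer in the order than $(a,b)$. By induction the sum is at most $c(E_{ab})/(k-1)\leqslant1$, which proves~\eqref{eq:green}.

Now consider the following random walk in $H$. It starts at $a$ with probability $\alpha(a)/W$. From $a$ it moves to $b$ with probability $c(a,b)/k$, and it stops with probability $\omega(a)/k$. By~\eqref{eq:balance} and induction along the topological order, each node is visited with probability $k/W$. So the number $\ell$ of moves has expectation $\mathbb E\,\ell=k\lvert Q\rvert/W-1$. With $z=k/(k-1)$, Jensen's inequality and~\eqref{eq:green} give
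\[
z^{\mathbb E\,\ell}\leqslant\mathbb E\,z^{\ell}=\sum_{a,b\in Q}\frac{\alpha(a)}{W}\,g(a,b)\,\frac{\omega(b)}{k}\leqslant\frac Wk.
\]
Since $\ln z\geqslant1/k$, we get $\mathbb E\,\ell\leqslant k\ln(W/k)$, and therefore
\[
\lvert Q\rvert\leqslant\frac Wk+W\ln\frac Wk\leqslant W\ln\frac{eW}{k}.\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:chains}
Let $x$ be an integral acyclic flow of value $W$, and let $1\leqslant k\leqslant W$. Any set of arcs $a$ with $x_a=k$ can be partitioned in polynomial time into at most $W\ln(eW/k)$ sets $C$, each with an integral flow $h\leqslant x$ of value $k$ such that $h_a=k$ for all $a\in C$.
\end{corollary}
\begin{proof}
The paths through $a$ in a decomposition of $x$ provide the flows required in Lemma~\ref{lem:order}. The order is computed with one maximum flow for each pair of arcs. Now apply Dilworth's theorem and Lemma~\ref{lem:antichain}.
\end{proof}

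The logarithm in Lemma~\ref{lem:antichain} cannot be avoided, as the butterfly network shows. The example from the introduction is the case $D=2$ of the next result, with parallel arcs merged and arcs in series contracted.

\begin{proposition}\label{prop:lower}
For every integer $D\geqslant2$ there is an acyclic instance with capacities 1 and 2 such that $F=F(\{a\})=D$ for all $a\in J$, and every schedule with throughput $D$ in all periods has more than $\frac D4\log_2\frac D2$ periods.
\end{proposition}
\begin{proof}
Let $d=\lfloor\log_2(D+2)\rfloor$. For each level $i\in\{1,\dots,d\}$ and each pair of words in $\{0,1\}^d$ that differ exactly in coordinate $i$, take a job arc of capacity 2 with its own two end nodes. Each word belongs to one job on every level. For each word, add $d+1$ unit arcs labelled with this word. They lead from a node $v$ to its job on level 1, from its job on level $i$ to its job on level $i+1$ for $1\leqslant i<d$, and from its job on level $d$ to $t$. Finally, add $D+2-2^d$ unit arcs from $v$ to $t$ and $D$ unit arcs from $s$ to $v$.

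The part between $v$ and $t$ is balanced and carries $D+2$ units. Closing one job removes the paths of two words, so $F=F(\{a\})=D$ for every job $a$.

Suppose that an integral flow $y$ of value $D$ avoids two jobs $a$ and $b$. Between $v$ and $t$, the difference $u-y$ is a flow of value 2 that saturates $a$ and $b$. Both of its paths contain $a$ and $b$, so these jobs lie on different levels, say $i<j$. The two paths share no unit arc. However, there is at most one path from $a$ to $b$. Indeed, along a path the coordinate $l$ of the label can change only on level $l$. Hence, for $i\leqslant l<j$, the label between levels $l$ and $l+1$ has its first $l$ coordinates determined by $b$ and the others by $a$. This contradiction shows that every job needs its own period. There are $d\,2^{d-1}$ jobs, and $2^d>D/2$.
\end{proof}

\section{General networks}\label{sec:general}

In a general network there need not be a flow of value $D+k$ from which $k$ units can be subtracted. Each job has some detour, but the detours of different jobs may compete for the same spare capacity. We resolve this by a second application of Corollary~\ref{cor:chains}, this time to a flow of value only $2k$. That flow lives in an auxiliary network with extra arcs of infinite capacity. Adding such arcs is an idea familiar from flow-augmentation~\cite{KKPW}.

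\begin{lemma}\label{lem:detour}
Let $x$ be an integral acyclic flow of value $D$ in $N$, and let $h\leqslant x$ be an integral flow of value $k\geqslant1$. Let $C$ be a set of arcs with $x_a=h_a=k$ and $F(\{a\})\geqslant D$ for all $a\in C$. Then $C$ can be partitioned in polynomial time into at most $6k^2$ sets $B$ with $F(B)\geqslant D$.
\end{lemma}
\begin{proof}
Each of the $k$ paths of $h$ contains all arcs of $C$, in the same order $a_1,\dots,a_r$. Call the node pairs
\[
(s,\tail(a_1)),\quad(\head(a_1),\tail(a_2)),\quad\dots,\quad(\head(a_r),t)
\]
the \emph{gaps}. For each gap $(v,w)$, the flow $h$ contains a flow of value $k$ from $v$ to $w$ that avoids $C$.

Let $u'$ be obtained from $u$ by lowering the capacities on $C$ to $k$. The flow $y=x-h$ has value $D-k$ and avoids $C$. Let $R$ be its residual network with respect to $u'$. Thus each arc $a$ has a forward copy of capacity $u'_a-y_a\geqslant h_a$ and a backward copy of capacity $y_a$. The arcs of $C$ appear only forwards, with capacity $k$. A cut $S\subseteq V$, with $s\in S$ and $t\notin S$, has capacity
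\begin{equation}\label{eq:residual}
u'(\delta^+(S))-(D-k)
\end{equation}
in $R$, where $\delta^+(S)$ is the set of arcs of $N$ leaving $S$. Let $R^+$ be obtained from $R$ by adding an arc of infinite capacity across every gap whose two nodes are distinct.

We claim that every cut $S$ has capacity at least $2k$ in $R^+$. The new arcs and $C$ form an $s$-$t$ path, so if the capacity is finite then some arc of $C$ leaves $S$.
\begin{description}
\item[Case 1.] At least two arcs of $C$ leave $S$. These alone contribute $2k$.
\item[Case 2.] Exactly one arc $a\in C$ leaves $S$. The other arcs of $\delta^+(S)$ have their original capacities, which add up to at least $F(\{a\})\geqslant D$. So~\eqref{eq:residual} is at least $2k$.
\end{description}
Hence $R^+$ has an integral acyclic flow $X$ of value $2k$, and $X_a\leqslant k$ for $a\in C$. For each $j\in\{1,\dots,k\}$ that occurs, apply Corollary~\ref{cor:chains} to $X$ and the arcs $a\in C$ with $X_a=j$. The arcs of $C$ with $X_a=0$ are added to any of the resulting sets, or form the only set if there is no other. Using $k!\geqslant(k/e)^k$, the number of sets is at most
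\[
\sum_{j=1}^k2k\ln\frac{2ek}{j}\leqslant2k^2\ln(2e^2)<6k^2.
\]
Each set $B$ is emptied by subtracting from $X$ a flow of value at most $k$. So $R^+-B$ has a flow of value at least $k$.

It remains to remove the new arcs. Consider any cut $S$. If no new arc leaves $S$, then $S$ has the same capacity in $R-B$ as in $R^+-B$, and this is at least $k$. If the new arc across a gap $(v,w)$ leaves $S$, then $S$ separates $v$ from $w$. The part of $h$ from $v$ to $w$ is feasible in $R-B$, so again the capacity is at least $k$. Thus $R-B$ has a flow of value $k$. Augmenting $y$ by it gives a flow of value $D$ in $N$ that avoids $B$.
\end{proof}

We can now prove the main result.

\begin{proposition}\label{prop:upper}
Let $D\geqslant1$ be an integer with $F(\{a\})\geqslant D$ for all $a\in J$, and put $\bar U=\min\{U,D\}$. A schedule with throughput at least $D$ in every period, and with at most
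\[
\tau(D,U)=7\,\bar U^3D\ln(eD/\bar U)
\]
periods, can be computed in polynomial time. Moreover, $\tau(D,U)\leqslant7U^3D\ln(eD)$ and $\tau(D,U)\leqslant7D^4$.
\end{proposition}
\begin{proof}
Compute an integral acyclic flow $x$ of value $D$, so that $x_a\leqslant\bar U$ for all $a\in J$. The jobs with $x_a=0$ share one period. For each $k\geqslant1$ that occurs, partition the jobs with $x_a=k$ by Corollary~\ref{cor:chains}, and refine each part by Lemma~\ref{lem:detour}. Every resulting set gets its own period. The function $k^2\ln(eD/k)$ is increasing on $[1,D]$, so the number of periods is at most
\[
1+\sum_{k=1}^{\bar U}6k^2D\ln\frac{eD}{k}\leqslant\tau(D,U).
\]
At most $\lvert J\rvert$ values of $k$ and at most $\lvert J\rvert$ sets occur, so the running time is polynomial. The last claim holds because $1\leqslant\bar U\leqslant U$ and $k^3\ln(eD/k)$ is increasing on $[1,D]$.
\end{proof}

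Propositions~\ref{prop:lower} and~\ref{prop:upper} together show that the worst case horizon is $\Theta(D\log D)$ for every fixed $U\geqslant2$. They also tell us when additional periods stop improving the total flow, including for instances in which some loss is unavoidable.

\begin{corollary}\label{cor:saturation}
In every instance, $L(T)=L^*$ for all $T\geqslant F+\tau(F,U)$. For every $F\geqslant2$ there is an instance with capacities 1 and 2 in which $L(T)>L^*$ for all $T\leqslant\frac F4\log_2\frac F2$.
\end{corollary}
\begin{proof}
Take a schedule with loss $L^*\leqslant F$. At most $F$ of its periods have positive loss. Every job $a$ in one of the other periods satisfies $F(\{a\})=F$, so by Proposition~\ref{prop:upper} these jobs fit into at most $\tau(F,U)$ periods without loss. The second claim follows from Proposition~\ref{prop:lower}.
\end{proof}

The next consequence extends the flow families of~\cite{Ahi} to bounded capacities.

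\begin{corollary}\label{cor:family}
If all capacities are at most $U$, then there is a family of $O(U^4F\ln(eF))$ flows that contains a maximum flow of $N-a$ for every arc $a$. It can be computed in polynomial time. For every fixed $U\geqslant2$ this size is best possible up to a constant factor.
\end{corollary}
\begin{proof}
The numbers $F(\{a\})$ lie between $F-U$ and $F$. For each positive value $D$ among them, apply Proposition~\ref{prop:upper} to the arcs with $F(\{a\})=D$, and take one flow for each period. The zero flow serves the value 0. The lower bound is Proposition~\ref{prop:lower}.
\end{proof}

\begin{remark}
In the model of~\cite{BKK}, at most $K$ jobs may share a period, so at least $\lvert J\rvert/K$ periods are needed. Splitting the sets from Proposition~\ref{prop:upper} shows that, under its hypothesis, throughput $D$ can be kept with at most $\lvert J\rvert/K+\tau(D,U)$ periods.
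\end{remark}

\section{Networks with all jobs in minimum cuts}\label{sec:loss}

So far we have applied Lemma~\ref{lem:antichain} to flows chosen by the algorithm. We now apply it to the flow that an optimal schedule loses, which turns it into a lower bound on the optimum. We assume that each job lies in some minimum cut, not necessarily the same one. This holds for every job set in an acyclic balanced network, where the prefixes of a topological order are minimum cuts.

\begin{proposition}\label{prop:loss}
If every job lies in a minimum cut, then a schedule with at most $F$ periods and loss at most $U^2L^*\ln(eL^*)$ can be computed in polynomial time. In particular, for $T\geqslant F$ the minimum loss of such instances can be approximated within the factor $U^2\ln(eF)$.
\end{proposition}
\begin{proof}
Fix an integral acyclic maximum flow $x$. Let $M$ be the network in which each arc $a$ has a forward copy of capacity $x_a$ and a backward copy of capacity $u_a-x_a$. If $y$ is a flow in $N$ of value $F-\ell$, then $x-y$ is a flow in $M$ of value $\ell$, with negative entries placed on the backward copies. Conversely, subtracting from $x$ a flow in $M$ of value $\ell$ gives a flow in $N$ of value $F-\ell$.

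The flow $x$ saturates the arcs leaving a minimum cut $S$ and vanishes on the arcs entering it. So no arc of $M$ enters $S$. Hence a job $a$ appears in $M$ only forwards, with capacity $u_a$, and it lies on no directed cycle of $M$. A flow $y$ avoids $a$ exactly if $x-y$ saturates $a$.

Let $P_k$ be the set of jobs of capacity $k$. Lemma~\ref{lem:order} applies to $P_k$ in $M$, since the paths of $x$ through a job provide the required flows. Partition each $P_k$ into as few chains as possible, and give every chain its own period. By Lemma~\ref{lem:order}, the loss in the period of a chain in $P_k$ is at most $k$.

To count the chains, let $Q\subseteq P_k$ be an antichain. Let $J_1,J_2,\dots$ be a schedule with loss $L^*$, let $y^i$ be an integral maximum flow avoiding $J_i$, and let $\ell_i=F-F(J_i)$. Cancel all cycles of the flow $x-y^i$ in $M$. No job lies on a cycle, so we obtain an integral acyclic flow $h^i$ of value $\ell_i$ that saturates $J_i$. No arc of $Q$ is $k$-linked to another in $M$, and so none is in $h^i$. By Lemma~\ref{lem:antichain},
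\[
\lvert Q\rvert=\sum_i\lvert Q\cap J_i\rvert\leqslant\sum_{i:\,Q\cap J_i\neq\varnothing}\ell_i\ln\frac{e\ell_i}{k}\leqslant L^*\ln(eL^*).
\]
By Dilworth's theorem our schedule has loss at most
\[
\sum_{k=1}^Uk\,L^*\ln(eL^*)\leqslant U^2L^*\ln(eL^*).
\]
Each of its periods closes an arc of a minimum cut and so loses at least one unit. If there are more than $F$ periods, we close all jobs together instead, which loses less. The last claim follows from $L^*\leqslant L(T)\leqslant F$.
\end{proof}

\begin{remark}\label{rem:mixed}
We may also allow jobs with $F(\{a\})=F$. By Proposition~\ref{prop:upper} they fit into at most $\tau(F,U)$ further periods without loss, and omitting them does not increase $L^*$. So the factor $U^2\ln(eF)$ is achieved for $T\geqslant F+\tau(F,U)$ whenever each job either lies in a minimum cut or can be closed alone without loss.
\end{remark}

\section{Two time periods}\label{sec:two}

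For $T=2$ and capacities between $p$ and $q$, two algorithms are available from~\cite{BKKK}. Closing all jobs together achieves the ratio $1/2$ for the total flow. Alternatively, we can replace all capacities by 1 and solve that instance exactly. If its optimal value is $z$, then the schedule found has total flow at least $pz$ in the original instance, while the optimum is at most $qz$. We show that the better of these two algorithms cannot be improved.

The reduction places an instance of the two disjoint paths problem inside a capacitated gadget, a device also used in~\cite{SV}. For $p=1$ and $q=2$, it strengthens the result of~\cite{BB} to a gap between the total values 4 and 2.

\begin{proposition}\label{prop:two}
Let $p<q$ be positive integers and $c=\min\{q,2p\}$. For $T=2$ and capacities in $\{p,q\}$ it is NP-hard to distinguish instances with optimal total flow $2c$ from instances with optimal total flow at most $2p$. Hence, unless $\mathrm{P}=\mathrm{NP}$, the best polynomial time approximation ratio for $T=2$ and capacities between $p$ and $q$ is exactly $\max\{1/2,\,p/q\}$.
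\end{proposition}
\begin{proof}
Reduction from \textsc{Two Arc-Disjoint Paths}, which is NP-complete~\cite{FHW}. We are given a digraph $G$ with four distinct nodes $\alpha,\alpha',\beta,\beta'$, and we ask for arc-disjoint paths from $\alpha$ to $\alpha'$ and from $\beta$ to $\beta'$.

Let $a,b,a',b'$ be four arcs. A \emph{block from $(a,b)$ to $(a',b')$} consists of
\begin{itemize}
\item a copy of $G$ with all capacities $q$, in which $\alpha$ is identified with $\head(a)$ and $\alpha'$ with $\tail(a')$;
\item two arcs $(\head(b),\beta)$ and $(\beta',\tail(b'))$ of capacity $p$;
\item a \emph{direct arc} $(\head(b),\tail(b'))$ of capacity $p$.
\end{itemize}
Take three pairs of arcs $\{e_i,f_i\}$, $i\in\{0,1,2\}$, all of capacity $q$. The arcs $e_0$ and $f_0$ leave a node $v$, the arcs $e_2$ and $f_2$ enter $t$, and all other end nodes are distinct. Insert one block from $(e_0,f_0)$ to $(e_1,f_1)$, and a second one, with the roles exchanged, from $(f_1,e_1)$ to $(f_2,e_2)$. All arcs so far are jobs. Finally, join $s$ to $v$ by arcs without jobs of total capacity $c$, using one arc of capacity $q$ or two arcs of capacity $p$. Every period has throughput at most $c$. Two flows can be used in the two periods of a schedule exactly if they have no job arc in common.

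Suppose that the two paths exist. In a block, $c$ units can go from $a$ to $a'$ along the first path. Another $c\leqslant2p$ units can go from $b$ to $b'$, divided between the second path and the direct arc. So one period sends $c$ units through $e_0,e_1,e_2$, and the other sends $c$ units through $f_0,f_1,f_2$. The total flow is $2c$.

Conversely, suppose that the total flow exceeds $2p\geqslant c$. Then one period has a flow $x$ of value greater than $p$, and the other has an $s$-$t$ path $P$ that shares no job arc with $x$. Each pair $\{e_i,f_i\}$ is a cut with no arcs in the reverse direction. So $P$ uses one arc of each pair, and all of $x$ passes through the other. Consider a block from $(a,b)$ to $(a',b')$.
\begin{description}
\item[Case 1.] The flow $x$ enters through $a$. Then it cannot use the direct arc, so at most $p$ units can reach $b'$. Hence $x$ leaves through $a'$.
\item[Case 2.] The flow $x$ enters through $b$. Its value exceeds $p$, so it uses both arcs leaving $\head(b)$. Since it uses the direct arc, it leaves through $b'$. The part of $x$ that enters $G$ at $\beta$ must therefore leave $G$ at $\beta'$. Meanwhile $P$ enters through $a$ and leaves through $a'$, so it runs from $\alpha$ to $\alpha'$ in $G$. This gives the two arc-disjoint paths.
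\end{description}
If the first block is in Case~1, then $x$ uses $e_1$, and the second block is in Case~2. So the two paths exist. The ratio between the two thresholds is $p/c=\max\{1/2,\,p/q\}$, which is achieved by the algorithms described above.
\end{proof}

\begin{remark}
In a positive instance of this reduction we have $F=F(\{a\})=c$ for all $a\in J$, which can be checked in polynomial time. So it is NP-hard to decide whether $L(2)=0$ even if the capacities are 1 and 2, $F=2$, and each job alone causes no loss. The guarantee in Remark~\ref{rem:mixed} therefore needs some lower bound on the horizon, unless $\mathrm{P}=\mathrm{NP}$.
\end{remark}

\section{Future Work}\label{sec:future}

For unbounded capacities we have not determined the worst case horizon. It lies between $\Omega(D\log D)$ and $O(D^4)$, and we know of no instance in which the factor $U^3$ in Proposition~\ref{prop:upper} is needed. Proposition~\ref{prop:loss} does not cover jobs whose closure loses some but not all of their capacity, and we have no matching hardness result for its logarithmic factor. It would also be interesting to know, for each $T\geqslant3$, how the approximation threshold of the total flow depends on the range of the capacities.

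\end{document}
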